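\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{A Short Convergence Proof for the Lima--Buckwar Scheme
for the Two-Dimensional Neural Field Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lima and Buckwar discretize the neural field equation on a square by the two-step
backward differentiation formula in time and by composite $k$-point Gaussian
quadrature in space. Their main theorem says that the solution of the algebraic
system arising at a time step converges as the mesh size $h$ tends to zero, with
error $O(h^{2k})$ in the smooth case. We give a short proof, for continuous data, a
Lipschitz firing rate and a time step $h_t$ that makes the implicit equations
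contractive. The error bound is obtained by starting the fixed point iteration at
the function to be approximated. The step restriction printed with the theorem lacks
a factor equal to the area of the domain, and an example shows that it is
insufficient by itself. Shifting the starting point also gives the global error
$O(h_t^2+h^{2k})$ for smooth data and solutions, and an error bound for the equation
with delay when its solution is smooth in time.
\end{abstract}

\section{Introduction}

Neural field equations, which go back to Wilson and Cowan \cite{WC} and Amari
\cite{Amari}, treat the cortex as a continuum in which each point is driven by the
activity at all the others. In two dimensions they are studied largely by
simulation, so it is useful to have error estimates that are easy to verify.

The equation considered in this note is
\begin{equation}\label{nfe}
c\,\partial_t V(x,t)=I(x,t)-V(x,t)+\int_\Omega K(|x-y|)\,S(V(y,t))\,dy,
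\qquad V(x,0)=V_0(x),
\end{equation}
for $x\in\Omega=[-1,1]^2$ and $t\in[0,T]$, with $c>0$. The input $I$, the
connectivity $K$ and the initial potential $V_0$ are assumed continuous, and the
firing rate $S$ is assumed Lipschitz on $\Rb$ with constant $S_{\max}$. We put
\[
K_{\max}=\sup_{x,y\in\Omega}|K(|x-y|)|,\qquad
L=|\Omega|\,K_{\max}S_{\max}=4K_{\max}S_{\max}.
\]

Existence and uniqueness for such equations were studied by Potthast and beim Graben
\cite{PG} and, with delays, by Faye and Faugeras \cite{FF}. Lima and Buckwar
\cite{LB} proposed the scheme discussed here. (We follow the text and the numbering
of the arXiv version of their paper.) Their main result, Theorem~2.4, states that
at a given time step the spatial discretization converges, and has order $2k$ when
the functions involved are smooth. They estimate the global error for the first two
steps, and leave the later steps and the delay equation open. Afterwards Polner, van
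der Vegt and van Gils \cite{PVG} analysed a space-time finite element method for
delayed fields. Avitabile \cite{Av} developed a general theory of projection
methods, which is applied on surfaces in \cite{SKA}; the bounds in these two works
concern the schemes before quadrature is introduced. A single time step can also be
treated by the general theory of the Nystr\"om method, which relies on
linearization and collective compactness \cite{Anselone,Atkinson}.

The most elementary earlier proof known to us is the original one. It has three
stages: a contraction argument in $L^2(\Omega)$, a second one in the Euclidean norm,
each on an unspecified closed set, and an error equation that is split and estimated
in the maximum norm. Here one Lipschitz bound, in the maximum norm and on the whole
space, replaces the first two stages. The third stage disappears, because the
existence proof already bounds the distance from the fixed point to \emph{any}
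starting point. The theorem becomes the substitution \eqref{key}, followed by a
quadrature estimate. A second substitution gives the global error, with no appeal to
the stability theory of multistep methods.

The tools are classical, and the simplification lies in how they are used.
Inequality \eqref{banach} is the a priori bound in Banach's theorem \cite{Banach};
see also Palais \cite{Palais}. Comparing the fixed points of two maps by means of it
is a standard device, and the third stage in \cite{LB} amounts to proving it again.
The quadrature estimate is the usual argument for rules with positive weights
\cite{DR}. The quantity \eqref{E} is an explicit instance of the adapted norms used
to write a multistep method as a one-step method \cite[Sec.~III.4]{HNW}; for related
estimates in arbitrary norms see \cite{HR}.

One hypothesis needs attention. The only step restriction named in
\cite[Theorems~2.3 and~2.4]{LB} is
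\begin{equation}\label{printed}
h_t<\frac{3c}{2K_{\max}S_{\max}}.
\end{equation}
It is derived by taking the sum of the quadrature weights to be $1$. That sum is
$|\Omega|=4$, so the derivation actually gives $h_t<3c/(2L)$. Under \eqref{printed}
alone the order $2k$ is false, as Example~1 shows. We prove the theorem under
\begin{equation}\label{step}
2h_t(L-1)<3c,
\end{equation}
which is weaker than the corrected restriction. If instead one reads the $L^2$
restriction of \cite[Theorem~2.2]{LB} as a tacit hypothesis, the same substitution
again proves the theorem (Remark~\ref{L2}).

Sec.~2 contains the proof of the main result, Theorem~\ref{main}, followed by the
global estimates without and with delay. Sec.~3 examines the hypotheses through two
examples, and Sec.~4 draws conclusions.

\section{Numerical Method}
\subsection{Neural Field Equation without delay}
\subsubsection{Time Discretization}

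Let $t_i=ih_t$ for $i=0,\dots,M$, where $Mh_t=T$. Write $I_i=I(\cdot,t_i)$,
$V_i=V(\cdot,t_i)$ and
\[
\kappa(u)(x)=\int_\Omega K(|x-y|)\,S(u(y))\,dy .
\]
The scheme starts from $U_0=V_0$ and the Euler step
$U_1=U_0+\frac{h_t}{c}(I_0-U_0+\kappa(U_0))$, and continues by
\begin{equation}\label{bdf}
c\,\frac{3U_i-4U_{i-1}+U_{i-2}}{2h_t}=I_i-U_i+\kappa(U_i),\qquad i=2,\dots,M.
\end{equation}
Equivalently,\footnote{In equations (11) and (24) of \cite{LB} the factor $\lambda$
is misprinted as $(1+2h_t/(3c))^{-1}$. The proofs there use $\lambda$.}
\begin{equation}\label{fred}
U_i=G(U_i),\qquad G(u)=f_i+\lambda\kappa(u),
\end{equation}
where
\[
\lambda=\frac{2h_t}{2h_t+3c},\qquad
f_i=\lambda I_i+(1-\lambda)\,\frac{4U_{i-1}-U_{i-2}}{3}.
\]
We set $q=\lambda L$, so that \eqref{step} says exactly that $q<1$.

Banach's theorem will be used in the following form. If a map $F$ of a Banach space
into itself has Lipschitz constant $q<1$, then it has exactly one fixed point $u^*$,
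the iterates $F^\nu(w)$ converge to $u^*$ for every $w$, and
\begin{equation}\label{banach}
\|u^*-w\|\le\frac{\|F(w)-w\|}{1-q}.
\end{equation}
The bound is part of the usual existence proof: the steps of the iteration have
lengths at most $q^\nu\|F(w)-w\|$, $\nu=0,1,\dots$, and one adds them up.

From now on $\|\cdot\|$ is the maximum norm. Integration over $\Omega$ is a positive
functional of total mass $4$, so
\begin{equation}\label{lip}
\|\kappa(u)-\kappa(v)\|\le 4K_{\max}\|S(u)-S(v)\|\le L\|u-v\|.
\end{equation}
Thus $G$ maps $C(\Omega)$ into itself with Lipschitz constant $q$, and induction on
$i$ gives our first statement.

\begin{theorem}\label{exist}
If \eqref{step} holds, then for each $i=2,\dots,M$ equation \eqref{fred} has exactly
one solution $U_i\in C(\Omega)$.
\end{theorem}

Since $\kappa$ maps $L^2(\Omega)$ into $C(\Omega)$, there are no further solutions
in $L^2(\Omega)$.

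\subsubsection{Space Discretization}

Divide $\Omega$ into $n^2$ square cells of side $h=2/n$, and use on each cell the
product of two $k$-point Gauss--Legendre rules. Let $\Omega_h$ be the set of nodes
and $Q$ the composite rule. On each cell the weights are positive and the rule is
exact for polynomials of degree less than $2k$. In particular the weights of a cell
add up to $h^2$. Define
\[
\kappa^h(u)(x)=Q\big(K(|x-\cdot|)\,S(u)\big).
\]
Whenever a function on $\Omega$ is used as a vector in $\Rb^{\Omega_h}$, we mean its
restriction to $\Omega_h$. The discrete counterpart of \eqref{fred} is the system
\begin{equation}\label{disc}
U^h=G^h(U^h),\qquad G^h(u)=f_i+\lambda\kappa^h(u)\quad\text{on }\Omega_h.
\end{equation}
As in \cite[Theorem~2.4]{LB}, the term $f_i$ is the same in \eqref{fred} and
\eqref{disc}.

The functional $Q$ is also positive with total mass $4$, so \eqref{lip} holds for
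$\kappa^h$, and Banach's theorem applies to $G^h$. \emph{Start the iteration at
$w=U_i$.} By \eqref{fred} its first step is $\lambda(\kappa^h(U_i)-\kappa(U_i))$, and
\eqref{banach} gives
\begin{equation}\label{key}
\|U^h-U_i\|\le\frac{\lambda}{1-q}\,\rho_h(U_i),\qquad
\rho_h(u)=\sup_{x\in\Omega}|\kappa^h(u)(x)-\kappa(u)(x)|.
\end{equation}

It remains to bound the quadrature error $\rho_h(u)$ for a fixed $u\in C(\Omega)$.
Let $g_x(y)=K(|x-y|)S(u(y))$, and choose for each cell $C$ a polynomial $P_C$ of
degree less than $2k$. By exactness and positivity,
\begin{equation}\label{cell}
\Big|Q(g_x)-\int_\Omega g_x\Big|\le 2h^2\sum_C\sup_C|g_x-P_C|
\le 8\max_C\sup_C|g_x-P_C|.
\end{equation}
Taking for $P_C$ the value of $g_x$ at the centre of $C$ shows that $\rho_h(u)\to0$,
because $g_x(y)$ is uniformly continuous in $(x,y)$. If $g_x(y)$ is of class $C^{2k}$
in $(x,y)$, take instead the Taylor polynomial of degree $2k-1$ at the centre. This
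gives
\begin{equation}\label{rho}
\rho_h(u)\le\frac{8D(u)}{(2k)!}\,h^{2k},\qquad
D(u)=\max_{|\alpha|=2k}\ \max_{x,y\in\Omega}|\partial_y^\alpha g_x(y)|.
\end{equation}
This completes the proof of the main theorem, which covers Theorems~2.3 and~2.4 of
\cite{LB} with their step restriction corrected.

\begin{theorem}\label{main}
Let $I$, $K$, $V_0$ be continuous, let $S$ be Lipschitz, and assume \eqref{step}.
For every $i=2,\dots,M$ and every $h=2/n$ the system \eqref{disc} has exactly one
solution $U^h$, and the fixed point iteration converges to it from any initial
vector. Moreover $\|U^h-U_i\|\to0$ as $h\to0$. If $U_i$, $S$ and
$(x,y)\mapsto K(|x-y|)$ are of class $C^{2k}$, then
\[
\|U^h-U_i\|\le\frac{8\lambda D(U_i)}{(1-q)\,(2k)!}\;h^{2k}.
\]
\end{theorem}

\begin{remark}\label{L2}
In \cite[Theorem~2.2]{LB} the function $U_i$ is constructed under the restriction
$h_t<3c/(4\|K\|_{L^2(\Omega^2)}S_{\max})$. This implies
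\[
\lambda S_{\max}\|K\|_{L^2(\Omega^2)}<q_2\quad\text{for some }q_2<1.
\]
With this condition in place of \eqref{step}, Theorem~\ref{main} holds for all small
$h$, with a different constant. Indeed, by the Cauchy--Schwarz inequality $G$ is a
$q_2$-contraction of $L^2(\Omega)$, and its fixed point is continuous. For small $h$,
the map $G^h$ is a $q_2$-contraction in the norm $|u|_h=Q(u^2)^{1/2}\le2\|u\|$,
because the double quadrature sum of $K^2$ tends to its double integral. Starting at
$U_i$ gives $|U^h-U_i|_h\le2\lambda\rho_h(U_i)/(1-q_2)$. Hence, by \eqref{fred} and
\eqref{disc},
\[
\|U^h-U_i\|\le2\lambda K_{\max}S_{\max}|U^h-U_i|_h+\lambda\rho_h(U_i)
\le\Big(1+\frac{\lambda L}{1-q_2}\Big)\lambda\rho_h(U_i).
\]
\end{remark}

\subsubsection{Error Analysis}\label{global}

In a computation the errors of earlier steps enter $f_i$. Let $U_0^h,\dots,U_M^h$ be
the grid vectors obtained by using $\kappa^h$ instead of $\kappa$ at every step,
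including the Euler step. In this subsection $G^h$ is formed with $U^h_{i-1}$ and
$U^h_{i-2}$, so that its fixed point is $U_i^h$. We continue to assume \eqref{step}.

Take any grid vectors $W_0=V_0,W_1,\dots,W_M$, and define their residuals $r_i$ by
\begin{equation}\label{res}
c\,\frac{3W_i-4W_{i-1}+W_{i-2}}{2h_t}=I_i-W_i+\kappa^h(W_i)+r_i,
\qquad R=\max_{2\le i\le M}\|r_i\|.
\end{equation}
We measure the errors $e_i=U_i^h-W_i$ by
\begin{equation}\label{E}
E_i=\|e_i\|+\tfrac12\|e_i-e_{i-1}\|,\qquad i\ge1.
\end{equation}
Fix $i\ge2$, and put $d=e_{i-1}-e_{i-2}$ and $p=e_{i-1}+d/3$, so that
$\|p\|\le E_{i-1}$. \emph{This time start the iteration at $w=W_i+p$.} By
\eqref{res},
\begin{equation}\label{first}
G^h(w)-w=\lambda\big(\kappa^h(W_i+p)-\kappa^h(W_i)-p-r_i\big).
\end{equation}
Since $\frac32\lambda\le h_t/c$, inequality \eqref{banach} shows that $z=U_i^h-w$
satisfies
\[
\tfrac32\|z\|\le\beta h_t\,(E_{i-1}+R),\qquad\beta=\frac{1+L}{c(1-q)}.
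\]
Now $e_i=e_{i-1}+d/3+z$, and therefore
\begin{equation}\label{rec}
E_i\le\|e_{i-1}\|+\tfrac32\|d/3+z\|\le E_{i-1}+\beta h_t\,(E_{i-1}+R).
\end{equation}
So $E_i+R$ grows by a factor of at most $1+\beta h_t$ per step. As $e_0=0$, we obtain
\begin{equation}\label{stab}
\max_i\|U_i^h-W_i\|\le e^{\beta T}\big(\tfrac32\|e_1\|+R\big).
\end{equation}

We apply this to two sequences. For $W_i=U_i$ we have
$r_i=\kappa(U_i)-\kappa^h(U_i)$ and $\|e_1\|\le(h_t/c)\rho_h(U_0)$. For $W_i=V_i$,
assume that on $\Omega\times[0,T]$
\begin{equation}\label{reg}
|\partial_t^2V(x,t)|\le A_2,\qquad
|\partial_t^2V(x,t)-\partial_t^2V(x,t')|\le A_3|t-t'|.
\end{equation}
The quadratic Taylor polynomial of $V$ at $t_i$ then approximates $V_{i-1}$ and
$V_{i-2}$ with errors at most $A_3h_t^3/6$ and $8A_3h_t^3/6$. Hence the difference
quotient in \eqref{res} is within $A_3h_t^2$ of $\partial_tV(\cdot,t_i)$. Using
\eqref{nfe}, and Taylor's formula at $t=0$ for the Euler step, we find
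\begin{equation}\label{cons}
\|r_i\|\le cA_3h_t^2+\rho_h(V_i),\qquad
\|e_1\|\le\tfrac12A_2h_t^2+\frac{h_t}{c}\rho_h(V_0).
\end{equation}
Inserting both sets of bounds in \eqref{stab} proves the next theorem.

\begin{theorem}\label{glob}
Let $I$, $K$, $V_0$ be continuous, let $S$ be Lipschitz, and assume \eqref{step}.
Then, with $B=1+3h_t/(2c)$,
\[
\max_i\|U_i^h-U_i\|\le e^{\beta T}B\max_i\rho_h(U_i).
\]
If the continuous solution $V$ of \eqref{nfe} satisfies \eqref{reg}, then
\[
\max_i\|U_i^h-V_i\|\le
e^{\beta T}\Big[\big(\tfrac34A_2+cA_3\big)h_t^2+B\max_i\rho_h(V_i)\Big].
\]
\end{theorem}

Suppose in addition that $S$ and $(x,y)\mapsto K(|x-y|)$ are of class $C^{2k}$ and
that $V(\cdot,t)$ is bounded in $C^{2k}(\Omega)$ uniformly in $t$. By \eqref{rho},
the second bound is then $O(h_t^2+h^{2k})$ as $h_t$ and $h$ tend to zero
independently. This is the global order anticipated in \cite[Sec.~2.1.5]{LB}.

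\subsection{Delay Equation}

Replace $V(y,t)$ under the integral in \eqref{nfe} by $V(y,t-\tau(x,y))$, where
$\tau\ge0$ is continuous and $V$ equals a given continuous history for $t\le0$. For a
sequence $W$ of grid vectors with $W_0=V(\cdot,0)$, let $\overline W(y,t)$ be that
history for $t\le0$, and the piecewise linear interpolant of the values $W_j(y)$ at
the times $t_j$ for $t\ge0$. At step $i$ the scheme uses the integral term
\[
\kappa_i^h(W)(x)=
Q\Big(K(|x-\cdot|)\,S\big(\overline W(\cdot,t_i-\tau(x,\cdot))\big)\Big).
\]
Linear interpolation forms convex combinations, so
\[
\|\kappa_i^h(W)-\kappa_i^h(Z)\|\le L\max_{j\le i}\|W_j-Z_j\|.
\]
Each step is therefore still a $q$-contraction. Put $E_i^*=\max_{1\le j\le i}E_j$.
The arguments of the two integral terms in \eqref{first} now differ by $e_j$ at the
indices $j<i$ and by $p$ at the index $i$, so these terms differ by at most
$LE_{i-1}^*$. Hence \eqref{rec} gives
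$E_i^*\le E_{i-1}^*+\beta h_t(E_{i-1}^*+R)$, and \eqref{stab} is unchanged.

Let $\rho_h^\tau$ be the supremum, over $x\in\Omega$ and $t\in[0,T]$, of the absolute
error of $Q$ for the integrand $y\mapsto K(|x-y|)S(V(y,t-\tau(x,y)))$. It tends to
zero by \eqref{cell} and uniform continuity. The bounds \eqref{cons} hold with
$\rho_h^\tau$ as the quadrature error, except that interpolation adds at most
$LA_2h_t^2/8$ to $\|r_i\|$. We have thus shown the following.

\begin{theorem}
Let $I$, $K$, $\tau\ge0$ and the history be continuous, let $S$ be Lipschitz, and
assume \eqref{step}. If $V$ is a continuous solution of the delay equation that
satisfies \eqref{reg} on $\Omega\times[0,T]$, then
\[
\max_i\|U_i^h-V_i\|\le
e^{\beta T}\Big[\big(\tfrac34A_2+\tfrac18LA_2+cA_3\big)h_t^2+B\rho_h^\tau\Big],
\]
and $\rho_h^\tau\to0$ as $h\to0$.
\end{theorem}

We do not claim order $2k$ in space here. For the usual delay $\tau=|x-y|/v$, with
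propagation speed $v$, the integrand is in general not differentiable at $y=x$.

\section{Examples}

The two examples below concern the hypotheses of Theorem~\ref{main}. Nothing in this
section is needed for the proofs above.

\medskip\noindent
{\bf Example 1.} We show that \eqref{printed} does not give order $2k$, and that
equality cannot be allowed in \eqref{step}. Take $c=T=1$, $h_t=1/2$, $K\equiv1$ and
$V_0\equiv0$. The function $\varphi(x)=e^{x_1}-\sinh1$ has integral zero over
$\Omega$, so its range $J$ is a compact interval containing $0$. Choose a bounded
$\sigma\in C^\infty(\Rb)$ with $\sigma(u)=u$ on $J$ and $0<\sigma'<1$ outside $J$.
With a constant $s>\sup|\sigma|$, put
\[
S=s+\sigma,\qquad I(x,t)=4t\varphi(x)-4s.
\]
All the data are smooth, $S$ and $S'$ are positive and bounded, and
$K_{\max}=S_{\max}=1$. Thus \eqref{printed} holds, while $\lambda=1/4$ and $q=1$.

The Euler step gives $U_1=U_1^h=0$. For $i=2$, equations \eqref{fred} and
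\eqref{disc} read $u=\varphi+\frac14\int_\Omega\sigma(u)$ and
$u=\varphi+\frac14Q(\sigma(u))$. Their solutions have the form $\varphi+a$ with $a$
constant. In terms of $\psi(u)=u-\sigma(u)$, the two equations become
\[
\int_\Omega\psi(\varphi+a)=0
\qquad\text{and}\qquad
Q\big(\psi(\varphi+a)\big)=Q(\varphi).
\]
The function $\psi$ vanishes on $J$, is strictly increasing on either side of $J$,
and tends to $-\infty$ at $-\infty$. So the first equation has only the root $a=0$,
and $U_2=\varphi$.

The Gaussian rule underestimates the integral of a function of one variable whose
derivative of order $2k$ is positive \cite{DR}. Hence $Q(\varphi)<0$. The left side
of the second equation is continuous and nondecreasing in $a$, vanishes at $a=0$, is
unbounded below, and is strictly increasing where it is negative. It follows that
there is exactly one root $a_h$, and that $\varphi+a_h<\min J$ at some node. Every
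node satisfies $x_1\ge-1+\gamma h$, with $\gamma>0$ depending only on $k$. Therefore
\[
\|U^h-U_2\|=|a_h|>e^{-1+\gamma h}-e^{-1}\ge\gamma h/e .
\]
Both equations are uniquely solvable and $U_2$ is smooth, yet the error is not
$O(h^{2k})$.

Convergence without a rate does survive for every $h_t$, provided that $S$ is bounded
and \eqref{fred} has only one solution. This is the standard compactness argument
(cf.\ \cite{Anselone}). Extend solutions of \eqref{disc} to $\Omega$ by
$u_h=f_i+\lambda\kappa^h(U^h)$. These functions are uniformly bounded and
equicontinuous. Any uniform limit $u$ along a sequence $h\to0$ solves \eqref{fred},
since $\|\kappa^h(u_h)-\kappa(u)\|\le L\|u_h-u\|+\rho_h(u)$. By the Arzel\`a--Ascoli
theorem, $u_h\to U_i$.

\medskip\noindent
{\bf Example 2.} The convergence statement in \cite{LB} names no regularity
assumption on $K$ beyond boundedness, but one is needed. Let $K$ be the indicator
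function of the algebraic numbers and let $S=2+\tanh$. All distances between nodes
are algebraic, so $\kappa^h\ge4$ on $\Omega_h$, whereas $\kappa=0$. Hence
$\|U^h-U_i\|\ge4\lambda$ for every $h$.

On the other hand, continuity of $K$ can be relaxed in Theorem~\ref{main} to Riemann
integrability on $[0,2\sqrt2]$. Extend such a $K$ by zero. Then $\kappa(u)$ is still
continuous, being the convolution of an integrable function with a bounded one, and
only the limit $\rho_h(u)\to0$ has to be checked. Let $\omega_h(z)$ be the
oscillation of $K(|\cdot|)$ on the open disc of radius $2h$ about $z$. The first
inequality in \eqref{cell}, with constant $P_C$, gives
\[
\rho_h(u)\le2L\max_C\,\osc_C u+2\|S(u)\|\int_{[-2,2]^2}\omega_h(z)\,dz .
\]
The right side tends to zero by the uniform continuity of $u$ and by dominated
convergence, since $K(|\cdot|)$ is bounded and continuous almost everywhere.

\section{Conclusions}

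Under the step restriction \eqref{step}, the convergence theorem of Lima and Buckwar
follows from Banach's theorem with the starting point $U_i$ and from the error bound
for Gaussian quadrature. Their printed restriction \eqref{printed} is not sufficient
by itself. With the starting point shifted by the extrapolated error, the same
inequality gives the global order $O(h_t^2+h^{2k})$ for smooth data and solutions. It
also gives convergence for the delay equation, with second order in time, under
\eqref{reg}. All the estimates concern the scheme with its nonlinear systems solved
exactly. The Chebyshev rank reduction used in the implementation of \cite{LB} is not
part of their theorem and has not been analysed here.

\end{document}
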